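# One Label Is Enough: Label Inference and the Weighted de Finetti Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Barber, Candès, Ramdas and Tibshirani asked which weights preserve de Finetti's theorem, the Hewitt–Savage zero–one law and the law of large numbers under weighted exchangeability. They showed that each property implies the next, and that the last implies a divergence condition. All four are equivalent on finite spaces, and the infinite case was left open.

We settle it by viewing the law of large numbers as a label inference audit of an aggregated dataset. On every infinite standard Borel space, the law of large numbers is equivalent to the zero–one law, and the other two implications are strict. We also give an exact criterion for the de Finetti property and extend the known sufficient condition to unbounded likelihood ratios. Finally, no Borel condition on the weights characterizes any of the four properties on a countably infinite space.

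## 1 Introduction

Exchangeability underlies much of Bayesian and distribution-free statistics. Under distribution shift it is commonly replaced by *weighted exchangeability*, in which the $i$-th observation is tilted by a known positive function $\lambda_i$. Conformal prediction under covariate shift rests on this assumption [12]. It is therefore natural to ask how much of the classical theory [7] survives the tilting.

Barber et al. [2] studied the classes of weight sequences for which de Finetti's theorem, the zero–one law and the law of large numbers hold. Together with a fourth class, defined by a necessary condition, these satisfy

$$\Lambda_{\rm dF}\subseteq\Lambda_{01}\subseteq\Lambda_{\rm LLN}\subseteq\Lambda_{\rm nec}. \tag{1}$$

They proved equality throughout for finite spaces and left open what happens on infinite ones.

Our starting point comes from privacy auditing. Busa-Fekete et al. [4] measure what an aggregate of labels leaks by comparing an attacker's prior and posterior for a *single* label. They compute that posterior from leave-one-out likelihoods. The weighted law of large numbers is an audit of this kind: it says that the unordered bag of the first $n$ labels asymptotically reveals nothing about any one of them. The zero–one law says the same about every finite group of labels.

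For a general release, the second requirement is much stronger. The parity of two fair bits hides each bit but leaks about the pair. We show that a growing bag cannot behave this way. Its leave-one-out likelihoods are permanents, and Alexandrov's inequality forces any leakage about a group to appear in a single label.

**Our contribution.** We prove that, on every infinite standard Borel space,

$$\Lambda_{\rm dF}\subsetneq\Lambda_{01}=\Lambda_{\rm LLN}\subsetneq\Lambda_{\rm nec}.$$

In more detail:

(i) The zero–one law holds as soon as the attack advantage on the first label vanishes (Theorem 3.2).

(ii) The de Finetti property is equivalent to a sign condition on the first two labels (Theorem 3.3). This yields a more general sufficient condition than that of [2], which is exact for exponential tilts (Theorem 3.4 and Corollary 4.3).

(iii) On a countably infinite space, no Borel or even analytic set of weights lies between $\Lambda_{\rm dF}$ and $\Lambda_{\rm nec}$ (Theorem 3.5).

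(iv) Explicit weights separate the remaining classes (Theorems 4.1 and 4.2).

**Prior work.** Related results and borrowed techniques are described in Section 3.3, once the notation is in place.

## 2 Preliminaries

Labels take values in a standard Borel space $\mathcal Y$, and all sets and functions are measurable. We write $P(f)=\int f\,dP$. A *weight sequence* $\lambda=(\lambda_1,\lambda_2,\dots)$ consists of functions $\lambda_i:\mathcal Y\to(0,\infty)$.

Let $\mathcal M(\lambda)$ be the set of measures $P$ with $0<P(\lambda_i)<\infty$ for all $i$. For such $P$, let $P\circ\lambda_i$ be the probability measure $\lambda_i\,dP/P(\lambda_i)$, and let $P\circ\lambda=\bigotimes_i(P\circ\lambda_i)$.

**Definition 2.1** ([2]). Let $Q$ be the law of $(Y_1,Y_2,\dots)$, and let $Q_n$ be the law of its first $n$ coordinates. We call $Q$ *$\lambda$-weighted exchangeable* if, for every $n$, the measure

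$$\nu_n(dy)=\frac{Q_n(dy)}{\lambda_1(y_1)\cdots\lambda_n(y_n)}$$

is invariant under permutations of the coordinates.

Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ coordinates, and let $\mathcal E_\infty=\bigcap_n\mathcal E_n$. A weighted exchangeable law is *ergodic* if it is trivial on $\mathcal E_\infty$.

**Inference from a bag.** The $n$-th *bag* is the multiset $\{Y_1,\dots,Y_n\}$. By Bayes' rule, $Q$ is weighted exchangeable exactly when the following holds for every $n$: given $\mathcal E_n$, each ordering $\sigma$ of the bag has probability proportional to $\prod_{i\le n}\lambda_i(Y_{\sigma(i)})$. We denote this kernel by $\Gamma_n$. It does not depend on $Q$.

Let $\operatorname{per}(u_1,\dots,u_n)$ be the permanent of the matrix $(u_i(Y_j))_{i,j\le n}$. For $k\le n$ and bounded $u_i/\lambda_i$, we then have

$$\mathbb E\Big[\prod_{i\le k}\frac{u_i}{\lambda_i}(Y_i)\,\Big|\,\mathcal E_n\Big]=\frac{\operatorname{per}(u_1,\dots,u_k,\lambda_{k+1},\dots,\lambda_n)}{\operatorname{per}(\lambda_1,\dots,\lambda_n)}. \tag{2}$$

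In particular, the posterior $\pi_{n,i}(A)=Q(Y_i\in A\mid\mathcal E_n)$, for $i\le n$, is a function of the bag. It is the weighted empirical distribution of [2].

**Definition 2.2** ([2]). The sequence $\lambda$ belongs to

- $\Lambda_{\rm dF}$ if every $\lambda$-weighted exchangeable law is a mixture of laws $P\circ\lambda$ with $P\in\mathcal M(\lambda)$;
- $\Lambda_{01}$ if $P\circ\lambda$ is ergodic for every $P\in\mathcal M(\lambda)$;
- $\Lambda_{\rm LLN}$ if $\pi_{n,i}(A)\to(P\circ\lambda_i)(A)$ almost surely under $P\circ\lambda$, for all $P\in\mathcal M(\lambda)$, $i$ and $A$;
- $\Lambda_{\rm nec}$ if, for all $P\in\mathcal M(\lambda)$ and all $A$ with $P(A),P(A^c)>0$,

$$\sum_i\min\{(P\circ\lambda_i)(A),(P\circ\lambda_i)(A^c)\}=\infty. \tag{3}$$

We use two results from [2]. One is the chain (1). The other is that $\lambda\in\Lambda_{\rm dF}$ whenever some positive function $\lambda_*$ satisfies

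$$\sum_i\frac{\inf(\lambda_i/\lambda_*)}{\sup(\lambda_i/\lambda_*)}=\infty. \tag{4}$$

## 3 Auditing Weighted Exchangeable Sequences

We measure leakage by the expected distance between prior and posterior. This is the quantity through which [4] bounds its additive advantage.

**Definition 3.1.** Under $Q=P\circ\lambda$, the *attack advantage* of the $n$-th bag for the event $Y_i\in A$ is

$$\operatorname{Adv}_n(i,A)=\mathbb E\,\big|\pi_{n,i}(A)-Q(Y_i\in A)\big|.$$

Binary labels are a useful first case. Let $Y_i$ have mean $\eta_i$ and variance $\mu_i=\eta_i(1-\eta_i)$. Up to normalization, the permanents in (2) are Poisson binomial probabilities, and the analysis of [4] gives

$$\operatorname{Adv}_n(i,\{1\})=O\bigg(\frac{\mu_i}{\sqrt{\sum_{j\le n,\,j\ne i}\mu_j}}\bigg).$$

So the advantage vanishes when $\sum_j\mu_j=\infty$, which is condition (3). We now turn to general label spaces. The proofs are in the appendices.

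### 3.1 One Label Decides the Zero–One Law

**Theorem 3.2.** *Let $P\in\mathcal M(\lambda)$ and $Q=P\circ\lambda$. The following are equivalent:*

*(a) $\operatorname{Adv}_n(1,A)\to0$ for every $A$;*

*(b) $\pi_{n,i}(A)\to Q(Y_i\in A)$ almost surely, for every $i$ and $A$;*

*(c) $Q$ is ergodic.*

*In particular, $\Lambda_{01}=\Lambda_{\rm LLN}$.*

This says more than the equality of the two classes, because it holds for each $P$ separately and (a) involves only one label. Any independent sequence with mutually absolutely continuous marginals has a law of the form $P\circ\lambda$. For all such sequences, (a) is necessary and sufficient for the Hewitt–Savage law.

### 3.2 Two Labels Decide the Representation

In an infinite exchangeable sequence, $\mathbb E[f(Y_1)f(Y_2)]$ is never negative. The weighted version of this fact is equivalent to the full representation theorem.

**Theorem 3.3.** *We have $\lambda\in\Lambda_{\rm dF}$ if and only if*

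$$\mathbb E_Q\Big[\frac{f(Y_1)}{\lambda_1(Y_1)}\,\frac{f(Y_2)}{\lambda_2(Y_2)}\Big]\ge0 \tag{5}$$

*for every $\lambda$-weighted exchangeable $Q$ and every $f$ with $|f|\le\min\{\lambda_1,\lambda_2\}$.*

The criterion leads to a test that involves only the weights.

**Theorem 3.4.** *Suppose that, for some integer $m$ and some positive function $\kappa$,*

$$\sum_i\frac{\inf(\lambda_i/\kappa)}{\sup\big(\lambda_i/(\lambda_1+\dots+\lambda_m)\big)}=\infty, \tag{6}$$

*where a term with infinite denominator is zero. Then $\lambda\in\Lambda_{\rm dF}$.*

Condition (4) implies (6): take $\kappa=\lambda_*$ and any $m$ with $\inf(\lambda_m/\lambda_*)>0$. The gain is that the lower and upper envelopes in (6) may be different functions, so the likelihood ratios may be unbounded.

On a finite space, the de Finetti property is decided by the divergence of finitely many series [2]. No refinement of (6) can play that role in general.

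**Theorem 3.5.** *Let $\mathcal Y$ be countably infinite, and give $(0,\infty)^{\mathbb N\times\mathcal Y}$ the product topology. No analytic set $\mathcal C$ satisfies $\Lambda_{\rm dF}\subseteq\mathcal C\subseteq\Lambda_{\rm nec}$. In particular, none of the four classes is Borel.*

This excludes every criterion built from countably many sums, suprema and limits of the weights. It does so even if the criterion may begin with "there is an auxiliary function such that", as (4) and (6) do.

### 3.3 Connection to prior work on exchangeability, label inference and permanents

The binary weighted de Finetti theorem appears in Lauritzen [9]. The closest work to ours is [2], which supplies the definitions, the question, the finite case and condition (4). Tang [11] gives approximation bounds for finite weighted exchangeable sequences. We know of no work deciding the inclusions in (1) on infinite spaces, although we have not surveyed the most recent literature on this question.

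Aldous and Pitman [1] studied the zero–one law for a fixed independent sequence and characterized it for finite alphabets. The use of a convergent centered sum as an exchangeable statistic is a classical device from that setting. In Theorem 4.2, the additional task is to secure (3) for *all* base measures at once.

The single-label audit and its leave-one-out computation come from [4], which does not consider representation theorems or zero–one laws. The random marking in Lemma A.4 adapts the extraction of an exchangeable subsequence in [2]. Alexandrov's inequality is familiar from the proof of van der Waerden's conjecture [10]. Our use of its degenerate case resembles signature arguments for Lorentzian polynomials [3].

## 4 Examples

**Weights with one spike.** Our first family has different thresholds for the representation theorem and the zero–one law.

**Theorem 4.1.** *Let $s_1,s_2,\dots$ be distinct points of $\mathcal Y$, let $K_i\ge1$, and set $\lambda_i=1+K_i\mathbf 1_{s_i}$. Then*

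$$\lambda\in\Lambda_{\rm dF}\iff\sum_iK_i^{-1}=\infty,\qquad\qquad \lambda\in\Lambda_{01}\iff\sum_iK_i^{-1/2}=\infty.$$

*Thus $K_i=i^\alpha$ gives $\lambda\in\Lambda_{01}\setminus\Lambda_{\rm dF}$ for every $\alpha\in(1,2]$.*

Between the thresholds, every product law contains infinitely many fresh draws from its base measure. Yet there is also a weighted exchangeable law under which each $s_i$ occurs exactly once.

**Weights on a refining grid.** Condition (3) says that the number of labels in each nontrivial set has unbounded variance. On an infinite space, a real-valued sum can still leak.

**Theorem 4.2.** *On every infinite $\mathcal Y$, there is a weight sequence in $\Lambda_{\rm nec}\setminus\Lambda_{\rm LLN}$.*

**Exponential tilts.** For this standard model of distribution shift, Theorem 3.4 is sharp.

**Corollary 4.3.** *Let $\mathcal Y=\mathbb R^d$ and $\lambda_i(y)=e^{\langle\theta_i,y\rangle}$. If, for some $m$, the convex hull of $\theta_1,\dots,\theta_m$ contains $\theta_i$ for infinitely many $i$, then $\lambda$ belongs to all four classes. Otherwise it belongs to none.*

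For example, with $d=1$, de Finetti's theorem holds for $\theta_i=(-1)^i/i$ and fails for $\theta_i=1/i$. Condition (4) applies only when one value of $\theta_i$ is repeated infinitely often.

## 5 Discussion and Conclusions

All three inclusions in (1) are now decided. For independent labels with equivalent laws, auditing one label detects any asymptotic leakage from the bag. Passing this audit under every product law does not give a de Finetti representation, because other weighted exchangeable laws can violate (5). By Theorem 3.3, such a violation is the only obstruction.

Our results are asymptotic. It remains open how fast leakage about a group decays, given the rate for one label. Our exact criterion also quantifies over laws, although Theorem 3.5 shows that it cannot be replaced by a series test.

## A Proofs for Section 3

### A.1 Preliminary results

Let $h_k=\min_{i\le k}\lambda_i$. Let $T_k$ be the vector space of functions $f$ with $|f|\le Ch_k$ for some constant $C$. For a weighted exchangeable $Q$, define

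$$V_k(u_1,\dots,u_k)=\int\prod_{i\le k}u_i(y_i)\,\nu_k(dy)=\mathbb E\prod_{i\le k}\frac{u_i}{\lambda_i}(Y_i)$$

whenever the integrand is nonnegative or absolutely integrable. This includes all arguments in $T_k$. The form $V_k$ is symmetric and multilinear, and

$$V_{k+1}(u_1,\dots,u_k,\lambda_{k+1})=V_k(u_1,\dots,u_k). \tag{7}$$

The left side of (5) is $V_2(f,f)$.

We begin with the standard ergodic decomposition (see [5]).

**Lemma A.1.** *Let $Q$ be weighted exchangeable, and let $Q_\omega$ be a regular conditional law given $\mathcal E_\infty$. Then almost every $Q_\omega$ is weighted exchangeable and ergodic.*

*Proof.* Let $C$ range over a countable algebra generating the Borel sets of $\mathcal Y^{\mathbb N}$. The tower property gives $Q_\omega\Gamma_n(C)=Q_\omega(C)$ almost surely. Hence almost every $Q_\omega$ is invariant under every $\Gamma_n$, and so is weighted exchangeable.

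The function $L_C(y)=\limsup_n\Gamma_n(y,C)$ is $\mathcal E_\infty$-measurable. It is therefore $Q_\omega$-almost surely constant, for almost every $\omega$. By backward martingale convergence under $Q_\omega$, it is also a version of $Q_\omega(C\mid\mathcal E_\infty)$. Thus $\mathcal E_\infty$ is independent of every $C$ under $Q_\omega$, and hence is trivial. ∎

We use **Alexandrov's inequality** [10]: for a real vector $f$ and nonnegative vectors $v,w_3,\dots,w_n$ in $\mathbb R^n$,

$$\operatorname{per}(f,f,w_3,\dots,w_n)\operatorname{per}(v,v,w_3,\dots,w_n)\le\operatorname{per}(f,v,w_3,\dots,w_n)^2.$$

It is often stated for positive vectors. The nonnegative case follows by continuity.

**Lemma A.2.** *Let $Q$ be ergodic and $k\ge2$. Fix nonnegative $w_3,\dots,w_k\in T_k$, and write $B(f,g)=V_k(f,g,w_3,\dots,w_k)$. Let $f\in T_2$.*

*(a) If $v\in T_2$ is nonnegative, then $B(f,f)B(v,v)\le B(f,v)^2$.*

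*(b) If some positive function $u$ satisfies $B(|f|,u)<\infty$ and $B(f,u)=0$, then $B(f,f)\le0$.*

*Proof.* For (a), apply Alexandrov's inequality with remaining rows $w_3,\dots,w_k,\lambda_{k+1},\dots,\lambda_n$, and divide by $\operatorname{per}(\lambda_1,\dots,\lambda_n)^2$. By (2), backward martingale convergence and ergodicity, the three ratios converge almost surely to $B(f,f)$, $B(v,v)$ and $B(f,v)$.

For (b), suppose that $B(f,f)>0$. Then $B$ is integration against a nonzero nonnegative measure on $\mathcal Y^2$. The positive functions $v_r=\min\{u,rh_2\}$ lie in $T_2$ and increase to $u$. Hence $B(v_r,v_r)\ge B(v_1,v_1)>0$ for $r\ge1$. Dominated convergence gives $B(f,v_r)\to0$, which contradicts (a). ∎

The next lemma is the main step. It passes from two labels to all of them.

**Lemma A.3.** *Let $Q$ be ergodic.*

*(a) If $\nu_2=P\otimes P$ for a measure $P$, then $P\in\mathcal M(\lambda)$ and $Q=P\circ\lambda$.*

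*(b) If $V_2(f,f)\ge0$ for all $f\in T_2$, then the hypothesis of (a) holds.*

*Proof.* (a) Since $P(\lambda_1)P(\lambda_2)=1$, we have $0<P(h_k)<\infty$ for all $k$. We prove by induction on $k\ge2$ that $\nu_k=c_kP^{\otimes k}$ for a constant $c_k>0$.

Assume this for $k$, and write

$$h=h_{k+1},\qquad T=T_{k+1},\qquad T^0=\{f\in T:P(f)=0\},\qquad g_r=\min\{\lambda_{k+1},rh\}.$$

For $r\ge1$ we have $g_r\in T$ and $g_r\ge h$, and $g_r$ increases to $\lambda_{k+1}$.

*Step 1: $V_{k+1}$ vanishes on $T^{k+1}$ when two arguments lie in $T^0$.* Take $f\in T^0$ and nonnegative $w_1,\dots,w_{k-1}\in T$. By symmetry, (7) and the induction hypothesis,

$$V_{k+1}(f,\lambda_{k+1},w_1,\dots,w_{k-1})=V_k(f,w_1,\dots,w_{k-1})=0, \tag{8}$$

and the integral converges absolutely. Lemma A.2(b) gives $V_{k+1}(f,f,w_1,\dots,w_{k-1})\le0$.

Thus the linear functional $\Phi(w)=V_{k+1}(f,f,w_1,\dots,w_{k-2},w)$ is nonpositive on nonnegative members of $T$. For $0\le w\le h$, dominated convergence and (7) give

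$$0\ge\Phi(w)\ge\Phi(g_r)\longrightarrow V_k(f,f,w_1,\dots,w_{k-2})=0.$$

So $\Phi=0$ on $T$. Polarization in $f$ and linearity in the $w_j$ complete the step.

*Step 2: one argument in $T^0$ suffices.* With $f$ and the $w_j$ as above, let $\Psi(g)=V_{k+1}(f,g,w_1,\dots,w_{k-1})$. By Step 1, $\Psi$ vanishes on $T^0$. Hence $\Psi(g)=\gamma P(g)$ on $T$ for some real $\gamma$. By (8), $\Psi(g_r)\to0$, while $P(g_r)\ge P(h)>0$. Therefore $\gamma=0$.

Every $u\in T$ is the sum of $\frac{P(u)}{P(h)}h$ and a member of $T^0$. It follows that

$$V_{k+1}(u_1,\dots,u_{k+1})=c_{k+1}\prod_iP(u_i),\qquad c_{k+1}=\frac{V_{k+1}(h,\dots,h)}{P(h)^{k+1}}>0.$$

Taking $u_i=h\mathbf 1_{A_i}$ gives $\nu_{k+1}=c_{k+1}P^{\otimes(k+1)}$, which completes the induction.

Finally, $1=V_k(\lambda_1,\dots,\lambda_k)=c_k\prod_{i\le k}P(\lambda_i)$. So every $P(\lambda_i)$ is finite, and $Q=P\circ\lambda$.

(b) Let $h=h_2$, so that $V_2(h,h)>0$. On the hyperplane $\{f\in T_2:V_2(f,h)=0\}$, Lemma A.2(a) gives $V_2(f,f)\le0$. By the hypothesis and polarization, $V_2$ vanishes on this hyperplane. Hence

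$$V_2(f,g)=\frac{V_2(f,h)V_2(g,h)}{V_2(h,h)}\qquad\text{for all }f,g\in T_2.$$

Take $P(A)=V_2(\mathbf 1_A,h)/\sqrt{V_2(h,h)}$. ∎

The last two lemmas provide a way to verify the sign condition. For a function $\kappa\ge0$ and constants $a_i\ge0$, write

$$\xi_i=a_i\,\frac{\kappa(Y_i)}{\lambda_i(Y_i)}.$$

**Lemma A.4.** *Let $Q$ be weighted exchangeable and $0\le\kappa\le h_2$. Suppose that, almost surely, $\xi_i\le1$ for all $i\ge3$ and $\sum_i\xi_i=\infty$. Then $V_2(f,f)\ge0$ whenever $|f|\le C\kappa$ for a constant $C$.*

*Proof.* Given the labels, mark each index $i\ge3$ independently with probability $\xi_i$. Almost surely there are infinitely many marked indices $J_1<J_2<\cdots$. Let $g=f/\kappa$, with $g=0$ where $\kappa=0$, and let

$$\rho=\frac{\kappa}{\lambda_1}(Y_1)\,\frac{\kappa}{\lambda_2}(Y_2)\in[0,1].$$

Fix $r<s$ and $3\le i<j$. Given the labels, the event $\{J_r=i,\,J_s=j\}$ has probability $\xi_i\xi_jG$, where $G$ depends only on the $Y_l$ with $3\le l<j$ and $l\ne i$. Exchanging coordinates $1\leftrightarrow i$ and $2\leftrightarrow j$ in $\nu_j$ gives

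$$\mathbb E\big[\rho\,g(Y_i)g(Y_j)\,\xi_i\xi_jG\big]=\mathbb E\Big[\frac f{\lambda_1}(Y_1)\frac f{\lambda_2}(Y_2)\,\xi_i\xi_jG\Big].$$

Summing over $i<j$ yields $\mathbb E[\rho\,g(Y_{J_r})g(Y_{J_s})]=V_2(f,f)$. Therefore

$$0\le\mathbb E\Big[\rho\Big(\sum_{r\le N}g(Y_{J_r})\Big)^2\Big]\le NC^2+N(N-1)V_2(f,f).$$

Divide by $N^2$ and let $N\to\infty$. ∎

**Lemma A.5.** *Let $Q$ be ergodic and concentrated on $S^{\mathbb N}$. Let $0\le\kappa\le h_m$, with $V_m(\kappa,\dots,\kappa)>0$. Suppose that, for all $i$ in a set $I$ of indices greater than $m$,*

$$a_i\kappa\le\lambda_i\le b_i(\lambda_1+\dots+\lambda_m)\quad\text{on }S,$$

*and that $\sum_{i\in I}a_i/b_i=\infty$. Set $a_i=0$ outside $I$. Then, almost surely, every $\xi_i$ lies in $[0,1]$ and $\sum_i\xi_i=\infty$.*

*Proof.* The bound $\xi_i\le1$ is immediate. Let $R=\prod_{l\le m}(\kappa/\lambda_l)(Y_l)$ and $\mathcal F_i=\sigma(Y_{m+1},\dots,Y_i)$. Fix $i\in I$ and a nonnegative $\mathcal F_{i-1}$-measurable $G$. Then

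$$\begin{aligned}
\mathbb E[RG]&\le b_i\sum_{l\le m}\mathbb E\Big[R\,\frac{\lambda_l}{\lambda_i}(Y_i)\,G\Big]\\
&=b_i\sum_{l\le m}\mathbb E\Big[\frac{\kappa}{\lambda_i}(Y_i)\,G\prod_{j\le m,\,j\ne l}\frac\kappa{\lambda_j}(Y_j)\Big]
\le mb_i\,\mathbb E\Big[\frac\kappa{\lambda_i}(Y_i)\,G\Big].
\end{aligned}$$

The equality exchanges coordinates $l$ and $i$ in $\nu_i$. Consequently,

$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]\ge\frac{a_i}{mb_i}\,\mathbb E[R\mid\mathcal F_{i-1}].$$

The bounded martingale on the right has positive mean, so its limit is positive with positive probability. On that event, $\sum_i\mathbb E[\xi_i\mid\mathcal F_{i-1}]=\infty$.

For adapted $[0,1]$-valued variables, divergence of the sum of conditional means almost surely implies divergence of the sum [6]. Hence $\{\sum_i\xi_i=\infty\}$ has positive probability. This event belongs to $\mathcal E_\infty$, so it has probability one. ∎

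### A.2 Proof of Theorem 3.2

The posterior $\pi_{n,i}(A)$ converges to $Q(Y_i\in A\mid\mathcal E_\infty)$ almost surely and in $L^1$. This gives (c) ⇒ (b) ⇒ (a). It also shows that (a) makes $Y_1$ independent of $\mathcal E_\infty$.

Assume (a). Let $V^\omega_2$ and $\nu_2^\omega$ be the form and the measure associated with the component $Q_\omega$. For almost every $\omega$, the law of $Y_1$ under $Q_\omega$ is $P\circ\lambda_1$. Fix $f\in T_2$ with $P(f)=0$. Then

$$V_2^\omega(f,\lambda_2)=P(f)/P(\lambda_1)=0,$$

so Lemma A.2(b) gives $V_2^\omega(f,f)\le0$. On the other hand,

$$\mathbb E\,V_2^\omega(f,f)=V_2(f,f)=\frac{P(f)^2}{P(\lambda_1)P(\lambda_2)}=0.$$

Thus $V_2^\omega(f,f)=0$ almost surely. By polarization, $V_2^\omega(f,g)=0$ almost surely for each fixed pair $f,g\in T_2$ with $P(f)=P(g)=0$.

Let $h=h_2$ and $g_r=\min\{\lambda_2,rh\}$ for integers $r\ge1$. Applying the last identity to $g_r-\frac{P(g_r)}{P(h)}h$ gives, almost surely,

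$$V_2^\omega(f,g_r)=\frac{P(g_r)}{P(h)}\,V_2^\omega(f,h)\qquad\text{for all }r.$$

The left side tends to $V_2^\omega(f,\lambda_2)=0$, and $P(g_r)\ge P(h)$. Hence $V_2^\omega(f,h)=0$ almost surely.

It follows that, for arbitrary fixed $f,g\in T_2$, almost surely

$$V_2^\omega(f,g)=c_\omega P(f)P(g),\qquad c_\omega=V_2^\omega(h,h)/P(h)^2>0.$$

Apply this to $h\mathbf 1_A$ and $h\mathbf 1_{A'}$, with $A,A'$ in a countable generating algebra. We obtain $\nu_2^\omega=c_\omega P\otimes P$ almost surely. Rescaling $P$ does not change $P\circ\lambda$, so Lemma A.3(a) gives $Q_\omega=P\circ\lambda=Q$. By Lemma A.1, $Q$ is ergodic. ∎

### A.3 Proof of Theorem 3.3

Under $P\circ\lambda$, the left side of (5) equals $P(f)^2/(P(\lambda_1)P(\lambda_2))\ge0$. Mixtures inherit this inequality.

Conversely, assume that (5) always holds, and let $Q$ be weighted exchangeable. By Lemmas A.1 and A.3, almost every component has the form $P_\omega\circ\lambda$. We may take $P_\omega(dy)=Q_\omega(Y_1\in dy)/\lambda_1(y)$, which is measurable in $\omega$. Then $Q=\int(P_\omega\circ\lambda)\,Q(d\omega)$ is the required mixture. ∎

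### A.4 Proof of Theorem 3.4

Increasing $m$ and decreasing $\kappa$ both preserve (6). We may therefore assume that $m\ge2$ and $0<\kappa\le h_m$. Let $a_i$ and $b_i$ be the numerator and denominator in (6), and let $I=\{i>m:b_i<\infty\}$.

Let $Q$ be ergodic. Lemma A.5 with $S=\mathcal Y$, followed by Lemma A.4, gives $V_2(f,f)\ge0$ whenever $f/\kappa$ is bounded. For general $f\in T_2$, apply this to $f\,\mathbf 1\{|f|\le r\kappa\}$ and let $r\to\infty$.

By Lemma A.1, (5) then holds for every weighted exchangeable law. Theorem 3.3 completes the proof. ∎

### A.5 Proof of Theorem 3.5

Identify $\mathcal Y$ with the set of finite sequences of natural numbers. Write $|y|$ for the length of $y$ and $o$ for the empty sequence. A *tree* is a subset of $\mathcal Y$ closed under taking prefixes. It is *well-founded* if it has no infinite branch.

Trees form a closed subset of $\{0,1\}^{\mathcal Y}$. Those with an infinite branch form a complete analytic set [8, Theorem 27.1]. By Souslin's theorem, the set of well-founded trees is therefore not analytic.

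We construct a continuous map from trees to weight sequences. It sends well-founded trees into $\Lambda_{\rm dF}$ and all other trees outside $\Lambda_{\rm nec}$. This proves the theorem, because continuous preimages of analytic sets are analytic.

**The weights.** Fix a tree $\mathcal T$ and set $\lambda_1=1$. Let the indices $i\ge2$ enumerate the pairs $(\{a,b\},k)$ with $a\ne b$ in $\mathcal Y$ and $k>\max\{|a|,|b|\}$. For such an index, put

$$M_i=2^{i+k},\qquad U_i=\{y\in\mathcal T:|y|=k,\ y\text{ extends both }a\text{ and }b\},$$

and define

$$\lambda_i(y)=\begin{cases}M_i^3&y\in U_i,\\ M_i^2&y\in\{a,b\},\\ M_i&y=o\notin\{a,b\},\\ 1&\text{otherwise.}\end{cases}$$

Each value $\lambda_i(y)$ depends on $\mathcal T$ only through whether $y\in\mathcal T$. So the map is continuous.

**Trees with a branch.** Let $\beta_0=o,\beta_1,\dots$ be an infinite branch, and let $P=\sum_j2^{-j}\delta_{\beta_j}$. Each weight is bounded, so $P\in\mathcal M(\lambda)$. For $i\ge2$, choose a point $z_i$ on the branch as follows.

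- If both $a$ and $b$ lie on the branch, take $z_i=\beta_k$, which belongs to $U_i$.
- If exactly one does, take that one.
- If neither does, take $z_i=o$.

In the last two cases, $U_i$ misses the branch. In every case $|z_i|\le k$, and $\lambda_i(z_i)$ is at least $M_i$ times the weight of any other point on the branch. Hence

$$(P\circ\lambda_i)(\mathcal Y\setminus\{z_i\})\le\frac{2}{M_i2^{-k}}=2^{1-i}.$$

The series (3) converges for $A=\{o\}$, so $\lambda\notin\Lambda_{\rm nec}$.

**Well-founded trees.** Let $Q$ be ergodic, and let $S=\{y:Q(Y_1=y)>0\}$. By symmetry of the $\nu_n$, every $Y_i$ has support $S$.

Some $b\in S$ has no proper extension in $S\cap\mathcal T$, since otherwise $\mathcal T$ would have an infinite branch. Fix $a\in S\setminus\{b\}$. For each of the infinitely many indices $i$ associated with $\{a,b\}$, the set $U_i$ misses $S$. So

$$M_i^2\mathbf 1_{\{a,b\}}\le\lambda_i\le M_i^2\lambda_1\quad\text{on }S.$$

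Apply Lemmas A.5 and A.4 with $m=1$ and $\kappa=\mathbf 1_{\{a,b\}}$. They show that $V_2$ is positive semidefinite on functions supported on $\{a,b\}$.

If $\nu_2(b,b)$ were zero, this would force $\nu_2(a,b)=0$ for all $a\in S$, contradicting $b\in S$. So we may define, for $a\in S$,

$$c_a=\frac{\nu_2(a,b)}{\nu_2(b,b)},\qquad f_a=\mathbf 1_a-c_a\mathbf 1_b.$$

Each $f_a$ lies in the hyperplane $\{f:V_2(f,\mathbf 1_b)=0\}$, on which $V_2$ is negative semidefinite by Lemma A.2(a). Since also $V_2(f_a,f_a)\ge0$, we have $V_2(f_a,f_a)=0$. Cauchy–Schwarz on this hyperplane gives $V_2(f_a,f_{a'})=0$ for all $a,a'\in S$. Equivalently,

$$\nu_2(a,a')=c_ac_{a'}\,\nu_2(b,b).$$

By Lemma A.3(a), $Q$ has the form $P\circ\lambda$. The decomposition in Appendix A.3 now gives $\lambda\in\Lambda_{\rm dF}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**The de Finetti threshold.** If $\sum_iK_i^{-1}=\infty$, then (4) holds with $\lambda_*=1$.

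Otherwise, the numbers $c_i=1/(1+K_i)$ are summable. Give each permutation $\sigma$ of $\mathbb N$ that moves finitely many points the weight

$$w(\sigma)=\prod_{i:\sigma(i)\ne i}c_i=\prod_ic_i\lambda_i(s_{\sigma(i)}).$$

Grouping permutations by the finite set $F$ of points they move, we get

$$\sum_\sigma w(\sigma)\le\sum_F|F|!\prod_{i\in F}c_i=\int_0^\infty e^{-t}\prod_i(1+c_it)\,dt<\infty.$$

The integral is finite because some tail of $\sum_ic_i$ is at most $1/2$. The product is thus bounded by a polynomial times $e^{t/2}$.

Draw $\sigma$ with probability proportional to $w(\sigma)$, and put $Y_i=s_{\sigma(i)}$. The probability of a sequence $y$, divided by $\prod_{i\le n}\lambda_i(y_i)$, is unchanged by permuting its first $n$ entries. So this law is weighted exchangeable.

Since $Y_1\ne Y_2$ always, the function $f=\mathbf 1_{s_1}-\mathbf 1_{s_2}$ satisfies $V_2(f,f)=-2\nu_2(s_1,s_2)<0$. By Theorem 3.3, $\lambda\notin\Lambda_{\rm dF}$.

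**The zero–one threshold.** Every $P\in\mathcal M(\lambda)$ is finite, and we normalize it to be a probability measure. With $p_i=P(\{s_i\})$,

$$P\circ\lambda_i=\tau_iP+(1-\tau_i)\delta_{s_i},\qquad\tau_i=\frac1{1+K_ip_i}.$$

Suppose that $\sum_iK_i^{-1/2}<\infty$. Take $P$ supported on the $s_i$, with $p_i$ proportional to $K_i^{-1/2}$. Then $\sum_i\tau_i<\infty$, so (3) fails for $A=\{s_1\}$. By (1), $\lambda\notin\Lambda_{01}$.

Suppose now that $\sum_iK_i^{-1/2}=\infty$. We claim that $\sum_i\tau_i=\infty$ for every $P$. If not, then $K_ip_i\ge1$ for all large $i$, and for these $i$,

$$K_i^{-1/2}\le\sqrt{2\tau_ip_i}\le\tau_i+p_i.$$

The right side is summable, which is a contradiction.

Put $\xi_i=1/\lambda_i(Y_i)$. Under $Q=P\circ\lambda$, the variables $\xi_i\mathbf 1_A(Y_i)$ are independent, with mean $\tau_iP(A)$ and variance at most $\tau_i$. Since $\sum_i\tau_i/(\tau_1+\dots+\tau_i)^2<\infty$, Kolmogorov's strong law gives, almost surely,

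$$\sum_i\xi_i=\infty,\qquad\frac{\sum_{i\le n}\xi_i\mathbf 1_A(Y_i)}{\sum_{i\le n}\xi_i}\longrightarrow P(A). \tag{9}$$

For each $A$, these statements also hold under almost every component $Q_\omega$. Lemma A.4 with $\kappa=1$ and $a_i=1$, followed by Lemma A.3, shows that $Q_\omega=P_\omega\circ\lambda$ for a probability measure $P_\omega$.

Applying (9) to $P_\omega$, the same ratio converges to $P_\omega(A)$ under $Q_\omega$. Hence $P_\omega(A)=P(A)$ almost surely. Letting $A$ range over a countable generating algebra gives $P_\omega=P$. So $Q=Q_\omega$ is ergodic. ∎

### B.2 Proof of Theorem 4.2

We first work on the set $D=\bigcup_{k\ge0}D_k$, where $D_k=\{j2^{-k}:0\le j\le2^k\}$. For each $k\ge1$, take all the weights

$$16^{-k}+\mathbf 1_a+c\,\mathbf 1_b,$$

where $(a,b)$ is an ordered pair of neighbors in $D_k$ and $c\in\{0\}\cup\{2^t:t\in\mathbb Z,\ |t|\le4k\}$. Level $k$ has $2^{k+1}(8k+2)$ weights. Let $\lambda$ list them level by level.

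**The necessary condition holds.** Every $P\in\mathcal M(\lambda)$ is finite, so assume that it is a probability measure. Let $P(A),P(A^c)>0$. There are two cases.

First, suppose that for infinitely many $k$ some $a\in D_k$ has $P(a)\le16^{-k}$. A weight at level $k$ with this $a$ and with $c=0$ satisfies $P\circ\lambda_i\ge P/2$. So infinitely many terms of (3) are at least $\frac12\min\{P(A),P(A^c)\}$.

Otherwise, for all large $k$, every $a\in D_k$ has $P(a)>16^{-k}$. Both $A$ and $A^c$ meet $D_k$ when $k$ is large, so there are neighbors $a\in A$ and $b\notin A$. Choose

$$t=\lceil\log_2(P(a)/P(b))\rceil\in[-4k,4k].$$

Then $P(a)\le2^tP(b)\le2P(a)$, and the corresponding weight has integral at most $4P(a)$. Under the tilted law, $a$ and $b$ each have probability at least $1/4$. Every large level therefore contributes at least $1/4$ to (3).

**The law of large numbers fails.** Let $P_0(y)=4^{-\ell(y)}$, where $\ell(y)$ is the least $k$ with $y\in D_k$. Its total mass is $5/2$.

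Under $P_0\circ\lambda$, a label at level $k$ falls outside its pair $\{a,b\}$ with probability at most $3\cdot16^{-k}/4^{-k}=3\cdot4^{-k}$. Hence

$$\operatorname{Var}(Y_i)\le\mathbb E(Y_i-a)^2\le4^{1-k},\qquad\sum_i\operatorname{Var}(Y_i)\le\sum_k2^{k+1}(8k+2)\,4^{1-k}<\infty.$$

The series $\sum_i(Y_i-\mathbb EY_i)$ thus converges almost surely and in $L^2$. Its sum is $\mathcal E_\infty$-measurable and has positive variance. So $P_0\circ\lambda$ is not ergodic, and Theorem 3.2 gives $\lambda\notin\Lambda_{\rm LLN}$.

**General label spaces.** Choose a measurable surjection $\phi:\mathcal Y\to D$, and use the weights $y\mapsto\lambda_i(\phi(y))$. Placing $P_0$ on one point of each fiber preserves the failure just proved.

To verify (3), fix $P$ and $A$, and let $P'$ be the image of $P$ under $\phi$. If $A$ is a union of fibers up to a $P$-null set, then (3) follows from the result on $D$.

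Otherwise, some fiber $\phi^{-1}(z)$ meets both $A$ and $A^c$ in positive measure. The weights are constant on this fiber. So the $i$-th term of (3) is at least a fixed positive multiple of $(P'\circ\lambda_i)(\{z\})$. These probabilities all equal one if $P'$ is concentrated at $z$. If it is not, their sum diverges by (3) on $D$. ∎

### B.3 Proof of Corollary 4.3

Write $L_m=\lambda_1+\dots+\lambda_m$. If $\theta_i$ lies in the convex hull of $\theta_1,\dots,\theta_m$, then $h_m\le\lambda_i\le L_m$. Infinitely many such indices give (6) with $\kappa=h_m$. By Theorem 3.4 and (1), $\lambda$ belongs to all four classes.

Otherwise, there are integers $m_i\to\infty$, defined for $i\ge i_0$, such that $\theta_i$ lies outside the convex hull of $\theta_1,\dots,\theta_{m_i}$. Moving far enough in a separating direction, we find $y_i\ne0$ with $\lambda_i(y_i)\ge4^iL_{m_i}(y_i)$. Define

$$P=\delta_0+\sum_{i\ge i_0}\frac{2^{-i}}{L_{m_i}(y_i)}\,\delta_{y_i}.$$

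For fixed $l$, the $i$-th atom contributes at most $2^{-i}$ to $P(\lambda_l)$ once $m_i\ge l$. So $P\in\mathcal M(\lambda)$.

For $i\ge i_0$ we have $P(\lambda_i)\ge2^i$, and hence $(P\circ\lambda_i)(\{0\})\le2^{-i}$. Condition (3) fails for $A=\{0\}$. By (1), $\lambda$ belongs to none of the four classes. ∎
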